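# SPECTRAL MINMAX PROBLEMS BEYOND SMOOTHING: NEAR-OPTIMAL DETERMINISTIC ORACLE BOUNDS

Claude

*Autonomous unpublished manuscript*

## Summary

Smoothing solves a bilinear minmax problem with error $O(1/N)$ after $N$ evaluations of the underlying linear map and its adjoint. It requires strongly convex prox-functions of small range on both feasible sets. Shi [23] developed this approach for the sum of the $\kappa$ largest components, and extended the smoothing function to eigenvalues. Two questions remain: whether the prox-functions are needed, and when the rate $1/N$ can be improved.

We study both questions for deterministic methods, counting evaluations and not arithmetic operations. First, the rate $1/N$ holds, up to logarithms of the dimensions, on convex subsets of the unit balls of any two unitarily invariant norms. This includes sets that have no good prox-function. Second, we determine the optimal exponent for minimizing any Schatten norm of a symmetric pencil over any $\ell_p$ ball, in dimensions that are polynomially large in $N$. In particular, the sum of the $\kappa$ largest eigenvalues can be minimized over a simplex at the rate $N^{-3/2}$, up to logarithms, and this exponent is optimal.

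Chapter 1 states the results and reviews earlier work. Chapter 2 obtains the rate $1/N$ from martingale inequalities. Chapter 3 gives a faster method on the $\ell_1$ ball, and Chapter 4 proves matching lower bounds. Chapter 5 treats sums of eigenvalues.

## List of Notation

- $\mathcal S_n$ is the space of real symmetric matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$ and the semidefinite order $\preceq$. Vectors are identified with diagonal matrices.
- $\|\cdot\|_p$ is the $\ell_p$ norm of the eigenvalues, and $p'$ is the conjugate exponent of $p$.
- $\|Y\|_{(k)}$ is the sum of the $k$ largest absolute eigenvalues.
- A unitarily invariant norm is a norm of the eigenvalue vector that is invariant under permutations and sign changes.
- $\mathcal Ax=\sum_{i=1}^m x_iA_i$ and $A(x)=A_0+\mathcal Ax$, where $A_0,\dots,A_m\in\mathcal S_n$.
- For a linear map $M:\mathbb R^m\to\mathcal S_n$, we put $M_i=Me_i$ and $F_M(x,Y)=(M^*Y,-Mx)$. The map $F_M$ is skew-symmetric.
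- $C$ is an absolute constant whose value may change between occurrences.

# Chapter 1. Introduction

Let $Q_1\subset\mathbb R^m$ and $Q_2\subset\mathcal S_n$ be nonempty compact convex sets, and consider
$$\min_{x\in Q_1}\max_{Y\in Q_2}\langle A(x),Y\rangle. \tag{1.1}$$
Suitable choices of $Q_2$ make the inner maximum a largest eigenvalue, a sum of eigenvalues, or a matrix norm. A useful example is the arrow pencil
$$\mathcal Ax=\begin{pmatrix}0&x^T\\x&0\end{pmatrix}, \tag{1.2}$$
whose largest eigenvalue is the nonsmooth function $\|x\|_2$.

A method knows $Q_1$, $Q_2$, $A_0$ and a bound $L$ on the size of $\mathcal A$. One *call* at a point $z=(x,Y)$ returns $\mathcal Ax$ and $\mathcal A^*Y$. Put $Z=Q_1\times Q_2$ and $F(z)=(\mathcal A^*Y,-A(x))$. For $u=(x',Y')$,
$$\langle F(z),z-u\rangle=\langle A(x),Y'\rangle-\langle A(x'),Y\rangle. \tag{1.3}$$
This expression is affine in $z$, and it is nonnegative on $Z$ when $u$ is a saddle point. Its maximum over $u\in Z$ is denoted by $\operatorname{gap}(z)$. It bounds the error of $x$ in (1.1).

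Nesterov [18, 19] and Nemirovski [17] obtained a gap of order $1/N$. Their constants involve the square roots of the ranges of two prox-functions. This can cost a power of the dimension: a function that is 1-strongly convex for $\|\cdot\|_\infty$ varies by at least $m/2$ on the cube.

Sherman [22] removed this loss for games between a cube and a simplex, using also the entrywise absolute value of the matrix. Jambulapati and Tian [9] extended his result to the largest eigenvalue. They use the matrices $|A_i|$ and the constant $\|\sum_i|A_i|\|_\infty$. For (1.2) this constant is $m$, whereas $\|\mathcal Ax\|_\infty\le\sqrt m$ on the cube.

In another direction, Karmarkar, O'Carroll and Sidford [11, 12] improved the rate to $N^{-3/2}$, up to logarithms, when one set is a simplex and the other is a simplex or a Euclidean ball. Lower bounds for these games are due to Kornowski and Shamir [13] and, for randomized methods, to Wu and Fang [24].

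We prove the following results.

1. Suppose that $Q_1$ and $Q_2$ lie in the unit balls of two unitarily invariant norms, and that $|\langle\mathcal Ax,Y\rangle|\le L\|x\|\|Y\|$. Then a deterministic method with $N$ calls attains
$$\operatorname{gap}\le C L\ln^2(m+1)\ln^2(n+1)/N$$
(Corollary 2.6).

2. Let $Q_1$ be the $\ell_p$ ball and $Q_2$ the Schatten $q$ ball, where $1\le p,q\le\infty$, and suppose that $\|\mathcal Ax\|_{q'}\le L\|x\|_p$. The best worst-case gap of a deterministic method is $LN^{-1-\gamma}$, up to powers of $\ln(mnN)$, where
$$\gamma=\gamma(p,q)=\begin{cases}1/2,&p=1,\ q\le2,\\ 1/q,&p=1,\ q\ge2,\\ 0,&p>1.\end{cases} \tag{1.4}$$
The upper bounds hold in all dimensions. The lower bounds require $m$ and $n$ to exceed a polynomial in $N$ that depends on $p$ (Corollary 2.6, Theorems 3.5 and 4.1).

The upper bound is classical when $1<p\le2$ and $q\le2$. For $p=1$, the case $q=2$ and the diagonal case $q=1$ are those of [12]. Apart from these and the results of [9, 22], the upper bounds are new to our knowledge.

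The method of Chapter 2 establishes an oracle bound and is not computationally efficient. The method of Chapter 3 is explicit. It consists of convex programs and monotone variational inequalities, with a scalar search.

# Chapter 2. The Rate $1/N$ without a Prox-Function

We replace the prox-function by a function of the whole past trajectory. It is built by Burkholder's method [3], in the pathwise form of Beiglböck and Nutz [2]. Unconditionality of martingales was used for online learning by Foster, Rakhlin and Sridharan [7]. The extrapolation step follows Popov [20].

In this chapter $\mathbb R^m$ may also be replaced by $\mathcal S_m$.

## 2.1 Preliminaries

All martingales are defined on finite probability spaces.

**Definition 1.** For a sequence $\xi=(\xi_0,\dots,\xi_T)$ in a normed space, let
$$R(\xi)=\Big(\mathbb E_\varepsilon\Big\|\sum_{t=1}^T\varepsilon_t(\xi_t-\xi_{t-1})\Big\|^2\Big)^{1/2},$$
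where the $\varepsilon_t$ are independent uniform signs. For a convex set $Q$, let $\beta(Q)$ be the supremum of $(\mathbb E R(\xi)^2)^{1/2}$ over all martingales $\xi$ with values in $Q$.

The number $\beta(Q)$ does not change when $Q$ is translated. We use two known results.

**Lemma 2.1** (Fan [5]). *Let $Z$ be nonempty, compact and convex. Let $h:Z\times Z\to\mathbb R$ be lower semicontinuous in its first argument and concave in its second, with $h(z,z)\le0$ for all $z$. Then some $z\in Z$ satisfies $h(z,u)\le0$ for all $u\in Z$.*

**Lemma 2.2** (Randrianantoanina [21]). *For each of the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ on $\mathcal S_n$, every martingale satisfies*
$$\mathbb E R(\xi)^2\le C\ln^2(n+1)\,\mathbb E\|\xi_T\|^2.$$

This is the logarithmic bound on the UMD constant of the trace norm. The operator norm follows by duality; see [8, Chapter 4].

**Lemma 2.3.** *If $Q$ lies in the unit ball of a unitarily invariant norm on $\mathcal S_n$, then $\beta(Q)\le C\ln^2(n+1)$.*

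*Proof.* Let $a_k$ be the norm of an orthogonal projection of rank $k$. For every $Y$,
$$\max_k\frac{a_k}{k}\|Y\|_{(k)}\le\|Y\|\le\sum_{k=2^j\le n}\frac{a_k}{k}\|Y\|_{(k)}. \tag{2.1}$$
The first inequality follows by averaging the $k$ largest absolute eigenvalues. The second follows by splitting them into the index blocks $[k,2k)$.

Let $\xi$ be a martingale in $Q$, and put $S=\sum_t\varepsilon_t(\xi_t-\xi_{t-1})$. Fix $k$. Truncating the eigenvalues of $\xi_T$ gives $\xi_T=\xi_T'+\xi_T''$ with
$$\|\xi_T'\|_1+k\|\xi_T''\|_\infty=\|\xi_T\|_{(k)}\le k/a_k.$$
The conditional expectations of these two parts form two martingales, and give a splitting $S=S'+S''$. Since $\|S\|_{(k)}\le\|S'\|_1+k\|S''\|_\infty$, Lemma 2.2 yields
$$\big(\mathbb E\|S\|_{(k)}^2\big)^{1/2}\le C\ln(n+1)\,k/a_k.$$
Summing over $k=2^j$ and using (2.1) completes the proof. □

## 2.2 From martingales to iterates

The next lemma imposes an arbitrary martingale inequality on a deterministic sequence.

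**Lemma 2.4.** *Let $\Phi:Z^{N+2}\to\mathbb R$ be Lipschitz, and suppose that $\mathbb E\Phi(\zeta_0,\dots,\zeta_{N+1})\le B$ for every martingale $\zeta$ in $Z$. There is a deterministic rule that chooses $z_t\in Z$ from vectors $G_0,\dots,G_t$, for $t=0,\dots,N$, such that*
$$\Phi(z_0,\dots,z_{N+1})\le B+\sum_{t=0}^N\langle G_t,z_{t+1}-z_t\rangle\quad\text{for every }z_{N+1}\in Z. \tag{2.2}$$

*Proof.* Let $V$ be bounded and upper semicontinuous on $Z$. Define $\operatorname{conc}V(u)$ as the supremum of $\sum_i\lambda_iV(u_i)$ over finite convex combinations $u=\sum_i\lambda_iu_i$ in $Z$. By Carathéodory's theorem and compactness, the supremum is attained, and $\operatorname{conc}V$ is concave and upper semicontinuous. Also
$$|\operatorname{conc}V-\operatorname{conc}V'|\le\sup|V-V'|.$$

Put $V_{N+1}=\Phi$. For $t=N,\dots,0$, define
$$U_t(z_0,\dots,z_t;\cdot)=\operatorname{conc}V_{t+1}(z_0,\dots,z_t,\cdot),$$
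$$V_t(z_0,\dots,z_t)=U_t(z_0,\dots,z_t;z_t).$$
By backward induction, $U_t$ is Lipschitz in $z_0,\dots,z_t$, uniformly in its last argument. Likewise, $V_t$ is uniformly Lipschitz in $z_0,\dots,z_{t-1}$ and upper semicontinuous in $z_t$.

Following the maximizing convex combinations from $z_0$ produces a martingale with $\mathbb E\Phi=V_0(z_0)$. Hence $V_0\le B$.

Given $z_0,\dots,z_{t-1}$ and $G_t$, the function
$$h(z,u)=U_t(z_0,\dots,z_{t-1},z;u)-V_t(z_0,\dots,z_{t-1},z)-\langle G_t,u-z\rangle$$
satisfies the hypotheses of Lemma 2.1. Let $z_t$ be the lexicographically first point that the lemma provides. Since $V_{t+1}\le U_t$, we get
$$V_{t+1}(z_0,\dots,z_t,u)\le V_t(z_0,\dots,z_t)+\langle G_t,u-z_t\rangle\quad\text{for all }u\in Z.$$
Take $u=z_{t+1}$ and sum over $t$. □

## 2.3 Algorithm and rate

Equip the two spaces with arbitrary norms, and assume that
$$|\langle\mathcal Ad,E\rangle|\le L\|d\|\|E\|\quad\text{for }d\in\operatorname{span}(Q_1-Q_1),\ E\in\operatorname{span}(Q_2-Q_2). \tag{2.3}$$
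Writing $z_t=(x_t,Y_t)$, set
$$\Phi=2L\,R(x_0,\dots,x_{N+1})\,R(Y_0,\dots,Y_{N+1}).$$
By the Cauchy–Schwarz inequality, Lemma 2.4 applies with $B=2L\beta(Q_1)\beta(Q_2)$. The algorithm uses its rule as follows.

1. **Initialization.** Choose $z_0$ with $G_0=0$.
2. **Iterations** ($1\le t\le N$). Make a call at $z_{t-1}$, and choose $z_t$ with
$$G_t=\sum_{s=1}^{t-1}F(z_s)+F(z_{t-1}).$$
3. **Output.** Return $\bar z=\frac1N\sum_{t=1}^Nz_t$.

**Theorem 2.5.** *Under (2.3), this deterministic method makes $N$ calls and satisfies*
$$\operatorname{gap}(\bar z)\le\frac{2L\,\beta(Q_1)\,\beta(Q_2)}{N}.$$

*Proof.* Fix $u\in Z$. Put $z_{N+1}=u$ and $z_t-z_{t-1}=(d_t,E_t)$. For $t\ge1$,
$$G_t=\sum_{s=1}^tF(z_s)-F_{\mathcal A}(d_t,E_t).$$
Summation by parts in (2.2) gives
$$\sum_{t=1}^N\langle F(z_t),z_t-u\rangle\le B-\Phi+\sum_{t=1}^N\langle\mathcal Ad_t,E_{t+1}\rangle-\sum_{t=1}^N\langle\mathcal Ad_{t+1},E_t\rangle. \tag{2.4}$$
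The first sum on the right equals
$$\mathbb E_\varepsilon\Big\langle\mathcal A\sum_{t=1}^{N+1}\varepsilon_td_t,\ \sum_{t=1}^{N+1}\varepsilon_{t-1}E_t\Big\rangle.$$
By (2.3), its absolute value is at most $\Phi/2$. The same argument, with $\varepsilon_{t+1}$ in place of $\varepsilon_{t-1}$, bounds the second sum. The right side of (2.4) is therefore at most $B$. Divide by $N$ and use (1.3). □

Lemma 2.3 now gives the first main result.

**Corollary 2.6.** *Suppose that both norms in (2.3) are unitarily invariant, and that $Q_1$ and $Q_2$ lie in their unit balls. Then*
$$\operatorname{gap}(\bar z)\le\frac{C L\ln^2(m+1)\ln^2(n+1)}{N}.$$

# Chapter 3. A Faster Method on the $\ell_1$ Ball

Throughout this chapter $1\le q\le\infty$, and
$$Q_1\subset\{\|x\|_1\le1\},\qquad Q_2\subset\{\|Y\|_q\le1\},\qquad \max_{1\le i\le m}\|A_i\|_{q'}\le L. \tag{3.1}$$

We run the prox-method [17] with a model of $\mathcal A$, and improve the model whenever a step fails. This idea appears in [10, 11]. Regularizing around several past points comes from [12], and the step length rule is related to [15]. The additional ingredient is an *envelope*: a matrix of polylogarithmic trace that dominates a power of every past centre in the semidefinite order. It removes the need for a common eigenbasis.

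## 3.1 Preliminaries

Put $\ell=2+\ln(mnN)$ and $\rho=1+1/\ell$. We may assume that $\rho\le q\le\ell$:

- If $q<\rho$, replacing $q$ by $\rho$ multiplies $L$ by at most $e$.
- If $q>\ell$, replacing $q$ by $\ell$ multiplies the radius of $Q_2$ by at most $e$.

Neither change decreases $1/\max(q,2)$. After rescaling we also assume that $L=1$. Set
$$r=\max(q,2),\qquad a=2/\rho-1,\qquad b=2/q-1.$$

We need three trace inequalities. For $t\ge2$, McCarthy [14] proved
$$\Big\|\frac{E+E'}2\Big\|_t^t+\Big\|\frac{E-E'}2\Big\|_t^t\le\frac{\|E\|_t^t+\|E'\|_t^t}2. \tag{3.2}$$
For $1<t\le2$, Ball, Carlen and Lieb [1] proved
$$\Big\|\frac{E+E'}2\Big\|_t^2+(t-1)\Big\|\frac{E-E'}2\Big\|_t^2\le\frac{\|E\|_t^2+\|E'\|_t^2}2. \tag{3.3}$$
For $U,V\succeq0$ and $t\ge1$, we have [14]
$$\operatorname{tr}U^t+\operatorname{tr}V^t\le\operatorname{tr}(U+V)^t. \tag{3.4}$$
We also use $(X_1+\dots+X_k)^2\preceq k\sum_iX_i^2$, and the operator monotonicity of $U\mapsto U^t$ for $0\le t\le1$. By convention $U^0=I$.

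Define
$$\psi_q(Y)=\begin{cases}\|Y\|_q^q/(q(q-1)),&q\le2,\\ \|Y\|_q^q,&q>2.\end{cases}$$
Its Bregman distance is
$$D_q(Y',Y)=\psi_q(Y')-\psi_q(Y)-\langle\nabla\psi_q(Y),Y'-Y\rangle.$$
For $q>2$, convexity and (3.2) give
$$\|Y'-Y\|_q\le2D_q(Y',Y)^{1/q}. \tag{3.5}$$
For $q\le2$, put $\varphi_q(Y)=\operatorname{sign}(Y)|Y|^{q/2}$.

**Lemma 3.1.** *For $1<q\le2$ and $E,Y,Y'\in\mathcal S_n$,*
$$\|\varphi_q(Y')-\varphi_q(Y)\|_2^2\le8D_q(Y',Y), \tag{3.6}$$
$$\langle E,Y'-Y\rangle^2\le2D_q(Y',Y)\,\big\langle E^2,\ |Y|^{2-q}+|Y'|^{2-q}\big\rangle. \tag{3.7}$$

*Proof.* For scalars $\alpha,\lambda$ with $\mu=\max(|\alpha|,|\lambda|)>0$,
$$D_q(\alpha,\lambda)=\int_\lambda^\alpha(\alpha-t)|t|^{q-2}\,dt\ge\tfrac12(\alpha-\lambda)^2\mu^{q-2}.$$
We also have $|\varphi_q(\alpha)-\varphi_q(\lambda)|\le2|\alpha-\lambda|\mu^{q/2-1}$. To check this, it suffices to take $\alpha=1$ and $|\lambda|\le1$. Then $1-\varphi_q(\lambda)$ is at most $1-\lambda$ for $\lambda\ge0$, and at most $2$ otherwise.

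Let $(\alpha_i,u_i)$ and $(\lambda_j,v_j)$ be orthonormal eigenpairs of $Y'$ and $Y$, and put $c_{ij}=u_i^Tv_j$. Then
$$D_q(Y',Y)=\sum_{i,j} c_{ij}^2D_q(\alpha_i,\lambda_j),$$
$$\|\varphi_q(Y')-\varphi_q(Y)\|_2^2=\sum_{i,j} c_{ij}^2\big(\varphi_q(\alpha_i)-\varphi_q(\lambda_j)\big)^2.$$
These identities prove (3.6). For (3.7), apply the Cauchy–Schwarz inequality to
$$\langle E,Y'-Y\rangle=\sum_{i,j} c_{ij}(\alpha_i-\lambda_j)\,u_i^TEv_j,$$
using $(\alpha-\lambda)^2\le2D_q(\alpha,\lambda)(|\alpha|^{2-q}+|\lambda|^{2-q})$. □

On $Z$ we use the function $\psi(x,Y)=\psi_\rho(x)+\psi_q(Y)$, with Bregman distance $D$. It satisfies $0\le\psi\le2\ell$.

Let $\varphi(x,Y)$ be the block-diagonal matrix with blocks $\varphi_\rho(x)$ and $\varphi_q(Y)$. The second block is omitted when $q>2$. For $z,z'\in Z$,
$$\operatorname{tr}\varphi(z)^2\le2,\qquad\|\varphi(z')-\varphi(z)\|_2^2\le8D(z',z). \tag{3.8}$$

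## 3.2 Algorithm

Set
$$K=\lfloor N/3\rfloor,\qquad J=\lceil\log_2N\rceil,\qquad B=2\ell(J+1),\qquad\Gamma=900(J+2)B.$$
Assume for now that $K\ge4B$, and set
$$\delta=\frac{4B}{K}\le1,\qquad\bar\eta=\frac{\delta^{-1/r}}{64\Gamma},\qquad\pi_j=\frac{2^{-j}}{\sum_{i=0}^J2^{-i}}\quad(0\le j\le J).$$
A linear map $M$ is *admissible* if it agrees with all answers received so far and satisfies $\|M_i\|_{q'}\le1$ for every $i$. The admissible maps form a compact convex set containing $\mathcal A$.

**1. Initialization.** Let $z_0$ minimize $\psi$ on $Z$. Put $c_t=w_t=z_t=z_0$ for $t\le0$.

**2. Iterations** ($1\le t\le K$).

(a) *Centre.* Let $c_t$ minimize $\sum_j\pi_jD(\cdot,z_{t-2^j})$ on $Z$. Make a call at $c_t$.

(b) *Envelope.* With $f_s=\varphi(c_s)$, put
$$W_t=3(J+2)\Big[f_0^2+\sum_{s=1}^t\sum_{j=0}^J2^{-j}(f_s-f_{s-2^j})^2\Big].$$
Denote its blocks by $\operatorname{Diag}(\omega)$ and, when $q\le2$, by $\Omega$. Define
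$$\nu_t(E)=\begin{cases}\langle\Omega^b,E^2\rangle+\|E\|_{q'}^{q'},&q\le2,\\ \|E\|_{q'}^2,&q>2,\end{cases}\qquad P_t(M)=\sum_{i=1}^m\omega_i^a\,\nu_t(M_i).$$

(c) *Model.* Let $M$ minimize $P_t$ among the admissible maps.

(d) *Trial.* Find $\eta\in[0,\bar\eta]$ and $w\in Z$ such that
$$\big\langle\eta F(c_t)+\eta F_M(w-c_t)+\nabla\psi(w)-\nabla\psi(c_t),\ u-w\big\rangle\ge0\quad\text{for all }u\in Z. \tag{3.9}$$
Require also that $D(w,c_t)\le\delta$, with equality if $\eta<\bar\eta$.

(e) *Test.* Make a call at $w$, and compute $g=\eta F_{\mathcal A-M}(w-c_t)$. If some $v\in Z$ satisfies
$$D(v,w)\le\delta,\qquad\langle g,w-v\rangle>\delta/2, \tag{3.10}$$
reject the trial and return to (c).

(f) *Update.* Otherwise put $w_t=w$ and $\eta_t=\eta$. Let $z_t$ minimize $\eta_t\langle F(w_t),\cdot\rangle+D(\cdot,c_t)$ on $Z$.

**3. Output.** Return $\bar z=\sum_t\eta_tw_t/\sum_t\eta_t$.

Step (d) is well defined. For each $\eta$, the operator in (3.9) is continuous and strictly monotone in $w$, so there is a unique solution $w(\eta)$. By compactness it depends continuously on $\eta$, and $w(0)=c_t$.

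## 3.3 Computational complexity

We first bound the total movement of the iterates. Put
$$\mathcal E_t=D(w_t,c_t)+\tfrac12D(z_t,w_t)+\sum_j\pi_jD(c_t,z_{t-2^j}).$$

**Lemma 3.2.** *After $\tau\le K$ iterations,*
$$\sum_{t=1}^\tau\eta_t\langle F(w_t),w_t-u\rangle+\sum_{t=1}^\tau\mathcal E_t\le3B\quad\text{for all }u\in Z. \tag{3.11}$$
*In particular, $\sum_t\mathcal E_t\le3B$. The same holds if iteration $\tau$ is unfinished, with the convention $\eta_\tau=0$ and $w_\tau=z_\tau=c_\tau$.*

*Proof.* For an accepted trial,
$$\langle g,w_t-z_t\rangle\le\tfrac12\max\{\delta,D(z_t,w_t)\}.$$
If $D(z_t,w_t)\le\delta$, this is the test with $v=z_t$. Otherwise apply the test to $v=w_t+\lambda(z_t-w_t)$ with $\lambda=\delta/D(z_t,w_t)$. This point satisfies $D(v,w_t)\le\delta$ by convexity.

The optimality of $z_t$, and (3.9) with $u=z_t$, give
$$\eta_t\langle F(w_t),z_t-u\rangle\le D(u,c_t)-D(u,z_t)-D(z_t,c_t),$$
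$$\langle\eta_tF(w_t)-g,w_t-z_t\rangle\le D(z_t,c_t)-D(z_t,w_t)-D(w_t,c_t).$$
The function minimized in (a) differs from $\psi$ by an affine function. Hence
$$D(u,c_t)\le\sum_j\pi_j\big[D(u,z_{t-2^j})-D(c_t,z_{t-2^j})\big].$$
Adding these four inequalities yields
$$\eta_t\langle F(w_t),w_t-u\rangle+\mathcal E_t\le\sum_j\pi_j\big[D(u,z_{t-2^j})-D(u,z_t)\big]+\delta/2.$$
For an unfinished iteration, this follows from the inequality for $c_t$ alone.

Now sum over $t$. The terms with lag $2^j$ telescope to at most $2^jD(u,z_0)\le2^j\cdot2\ell$. Since $\pi_j\le2^{-j}$, the total is at most $B+K\delta/2=3B$. Taking $u$ to be a saddle point bounds $\sum_t\mathcal E_t$. □

The next lemma is a matrix form of the Rademacher–Menshov argument.

**Lemma 3.3.** *The matrices $W_t$ increase with $t$, and*
$$3\varphi(c_t)^2\preceq W_t,\qquad\operatorname{tr}W_t\le\Gamma.$$

*Proof.* Monotonicity follows from the definition. Let $\mu_j$ be the average of $f_s$ over $t-2^j<s\le t$. Let $h_j$ be the average of $f_s-f_{s-2^j}$ over the same range. Then $\mu_0=f_t$ and $\mu_j-\mu_{j+1}=h_j/2$. Also $\mu_J=f_0+h_J$, because $t\le2^J$. Thus
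$$f_t=f_0+h_J+\tfrac12\sum_{j<J}h_j,\qquad h_j^2\preceq2^{-j}\sum_{s=1}^t(f_s-f_{s-2^j})^2.$$
The first sum has $J+2$ terms, so $3f_t^2\preceq W_t$.

By (3.8), for $k=2^j$,
$$\|f_s-f_{s-k}\|_2^2\le24\big[D(c_s,z_{s-k})+D(z_{s-k},w_{s-k})+D(w_{s-k},c_{s-k})\big].$$
Multiply by $2^{-j}\le2\pi_j$ and sum over $s$ and $j$. The result is at most $96\sum_{s\le t}\mathcal E_s\le288B$. Therefore $\operatorname{tr}W_t\le3(J+2)(2+288B)\le\Gamma$. □

The envelope allows us to count the rejected trials.

**Lemma 3.4.** *Fewer than $K$ trials are rejected in total.*

*Proof.* Hölder's inequality and Lemma 3.3 give
$$\sum_i\omega_i^a\le m^{1-a}\Gamma^a\le e^2\Gamma,\qquad\nu_t(E)\le2\Gamma\quad\text{if }\|E\|_{q'}\le1. \tag{3.12}$$
Here we used $1-a\le2/\ell$ and $b+2/q'=1$. Hence the minimum in (c) lies between $0$ and $P_t(\mathcal A)\le15\Gamma^2$.

This minimum never decreases, because the admissible set shrinks and $P_t$ increases with $t$. We show that every rejection raises it by at least $48\Gamma^2/K$.

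Consider a rejected trial, with model $M$ and points $w,v$ as in (3.10). Let $M'$ be the next model, and put $E=(M'-M)/2$. Then $\|E_i\|_{q'}\le1$. Set
$$\Delta=3\big(\varphi(w)-\varphi(c_t)\big)^2+3\big(\varphi(v)-\varphi(w)\big)^2.$$
By (3.8) and Lemma 3.3,
$$\operatorname{tr}\Delta\le48\delta,\qquad\varphi(c_t)^2,\ \varphi(w)^2,\ \varphi(v)^2\preceq W_t+\Delta. \tag{3.13}$$
Write the blocks of $\Delta$ as $\operatorname{Diag}(\Delta_1,\dots,\Delta_m)$ and $\Delta'$.

*The matrix component.* Let $H$ be the matrix component of either $w-c_t$ or $w-v$. We claim that
$$\langle E_i,H\rangle^2\le4\delta^{2/r}\big(\nu_t(E_i)+48\delta\big). \tag{3.14}$$
For $q>2$ this follows from (3.5). For $q\le2$, inequalities (3.7) and (3.13) and operator monotonicity give
$$\langle E_i,H\rangle^2\le4\delta\,\langle E_i^2,(\Omega+\Delta')^b\rangle.$$
This proves the claim for $q=2$. For $q<2$, put $S=(\Omega+\Delta')^b-\Omega^b\succeq0$. By (3.4), $\operatorname{tr}S^{1/b}\le\operatorname{tr}\Delta'\le48\delta$. The inequalities of Hölder and Young then give
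$$\langle E_i^2,S\rangle\le\|E_i\|_{q'}^{q'}+48\delta,$$
and (3.14) follows.

*The vector component.* Let $d$ be the vector component of either $w-c_t$ or $w-v$. Apply (3.7) to diagonal matrices, with exponent $\rho$. Together with (3.13) and (3.14), it gives
$$\langle Ed,H\rangle^2\le16\delta^{1+2/r}\sum_i(\omega_i^a+\Delta_i^a)\big(\nu_t(E_i)+48\delta\big).$$
Since $\delta\ge1/N$, we have $\sum_i\Delta_i^a\le m^{1-a}(48\delta)^a\le48e^4\delta$. By (3.12), the last displayed sum exceeds $P_t(E)$ by at most
$$(96e^4+48e^2)\Gamma\delta+48^2e^4\delta^2\le\Gamma^2\delta,$$
where we used $\Gamma\ge7200$ and $\delta\le1$. Therefore
$$\langle Ed,H\rangle^2\le16\delta^{1+2/r}\big(P_t(E)+\Gamma^2\delta\big). \tag{3.15}$$

*The increase of the minimum.* The map $M'$ agrees with the calls at $c_t$ and $w$. Hence $g=2\eta F_E(w-c_t)$, and (3.10) gives
$$\langle F_E(w-c_t),w-v\rangle>\frac{\delta}{4\bar\eta}.$$
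The left side is a difference of two terms covered by (3.15). It follows that
$$P_t(E)+\Gamma^2\delta>\frac{\delta^{1-2/r}}{1024\,\bar\eta^2}=4\Gamma^2\delta.$$

For $q\le2$, use (3.2) and the parallelogram identity. For $q>2$, use (3.3) and $q'-1\ge1/\ell$. In both cases,
$$\tfrac12P_t(M)+\tfrac12P_t(M')-P_t\Big(\frac{M+M'}2\Big)\ge\frac{P_t(E)}{\ell}.$$
The midpoint was admissible when $M$ was chosen, so its value is at least $P_t(M)$. Since $\delta\ge8\ell/K$,
$$P_t(M')-P_t(M)\ge\frac{2P_t(E)}\ell>\frac{6\Gamma^2\delta}{\ell}\ge\frac{48\Gamma^2}{K}.$$
There are thus at most $15K/48$ rejections. □

These lemmas give the second main result.

**Theorem 3.5.** *Under (3.1), a deterministic method with at most $N$ calls attains*
$$\operatorname{gap}(\bar z)\le\frac{C L\,\big(2+\ln(mnN)\big)^6}{N^{1+1/\max(q,2)}}.$$

*Proof.* Make the reductions of Section 3.1. If $K<4B$, then $N\le C\ell^2$. In that case take any $x\in Q_1$ and a maximizer $Y$ of $\langle A_0,\cdot\rangle$ on $Q_2$. Their gap is at most $2$, which suffices.

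Otherwise run the algorithm. By Lemma 3.4 it makes at most $3K\le N$ calls. Each iteration with $\eta_t<\bar\eta$ has $\mathcal E_t\ge\delta$. By Lemma 3.2 there are at most $3B/\delta=3K/4$ such iterations, so $\sum_t\eta_t\ge K\bar\eta/4$. Now (3.11) and (1.3) give
$$\operatorname{gap}(\bar z)\le\frac{12B}{K\bar\eta}=192\,\Gamma\,\delta^{1+1/r}.$$
Finally, $\Gamma\le C\ell^3$ and $\delta\le C\ell^2/N$. □

# Chapter 4. Lower Bounds

We use the resisting oracle technique of Nemirovski [16]. For $p=1$ and $q\le2$, the exponent below also follows from the work of Kornowski and Shamir [13]. Calls may be made at arbitrary points, feasible or not.

When $1<p<2$, we need the following result [6]. There is a constant $C_p$ such that, for $m\ge C_pd^{p'/2}$, some linear map $T:\mathbb R^d\to\mathbb R^m$ satisfies
$$\|a\|_2\le\|Ta\|_{p'}\le2\|a\|_2\quad\text{for all }a\in\mathbb R^d. \tag{4.1}$$

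**Theorem 4.1.** *Let $1\le p,q\le\infty$, $k=N+1$ and $d=k(k+1)$. Suppose that $n\ge k^2+1$ and $m\ge d$. If $1<p<2$, suppose also that $m\ge C_pd^{p'/2}$. For every deterministic method with $N$ calls, there is a pencil with*
$$\|\mathcal Ax\|_{q'}\le L\|x\|_p\ \text{ for all }x,\qquad\min_{\|x\|_p\le1}\|A(x)\|_{q'}=0,$$
*on which the output $\bar x$ satisfies*
$$\|A(\bar x)\|_{q'}\ge\frac{L}{4k^{1+\gamma(p,q)}}.$$

*Proof.* We construct vectors $g_1,\dots,g_k$ and matrices $H_1,\dots,H_k$. Each is a normalized element of a prescribed subspace, and is selected during the run.

*The vectors.* Split $d$ coordinates into $k$ blocks of size $k+1$.

- If $p=1$ or $p\ge2$, let $g_j$ be supported on block $j$, with $\|g_j\|_{p'}=1$. Put $u=p$.
- If $1<p<2$, let $g_j=Ta_j/2$, where $a_j$ is a Euclidean unit vector supported on block $j$. Put $u=2$.

Write $\xi_j=\langle g_j,x\rangle$ for $1\le j\le k$, and put $\xi_0=\frac12k^{-1/u}$. In both cases,
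$$\|(\xi_1,\dots,\xi_k)\|_u\le\|x\|_p.$$
Moreover, some $x$ in the unit ball has $\xi_1=\dots=\xi_k=\xi_0$. In the second case this holds because, by (4.1), the image of the $\ell_p$ ball under $T^*$ contains the Euclidean unit ball.

*The matrices.* Put $s=\min(q',2)$. Take $k$ blocks of $k$ coordinates, and one further coordinate vector $e_0$.

- If $q'\le2$, let $H_j$ be diagonal and supported on block $j$, with $\|H_j\|_{q'}=1$.
- If $q'>2$, let $H_j=2^{-1/q'}(e_0h_j^T+h_je_0^T)$, where $h_j$ is a Euclidean unit vector supported on block $j$.

In both cases $\|\sum_j\alpha_jH_j\|_{q'}=\|\alpha\|_s$.

*The pencil.* With $H_{k+1}=0$, define
$$A_0=-\theta\xi_0H_1,\qquad\mathcal Ax=\theta\sum_{j=1}^k\langle g_j,x\rangle(H_j-H_{j+1}),\qquad\theta=\frac{L}{2k^{(1/s-1/u)_+}}.$$
Then $\|\mathcal Ax\|_{q'}\le L\|x\|_p$, and
$$A(x)=\theta\sum_{j=1}^k(\xi_j-\xi_{j-1})H_j.$$
In particular, the minimum over the unit ball is zero.

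*The answers.* Fix $H_1$ at the start. At call $t$, made at $(x_t,Y_t)$, choose $g_t$ orthogonal to $x_1,\dots,x_t$, and choose $H_{t+1}$ orthogonal to $Y_1,\dots,Y_t$. The subspaces have dimensions $k+1$ and $k$, so these choices exist. After the last call, choose $g_k$ orthogonal to $x_1,\dots,x_N$ and to $\bar x$.

All later choices are orthogonal to the query at call $t$. Hence its answer depends only on $g_1,\dots,g_t$ and $H_1,\dots,H_t$, and all answers agree with the final pencil.

At $\bar x$ we have $\xi_k=0$, so $\sum_j|\xi_j-\xi_{j-1}|\ge\xi_0$. Therefore
$$\|A(\bar x)\|_{q'}\ge\theta\xi_0k^{1/s-1}=\frac L4\,k^{-1-(1/u-1/s)_+}.$$
For $p=1$ we have $1/u-1/s=1/\max(q,2)$. For $p>1$ we have $u\ge2\ge s$. The exponent is thus $-1-\gamma(p,q)$ in every case. □

Together with Corollary 2.6 and Theorem 3.5, this establishes the exponents (1.4).

# Chapter 5. Application to the Sum of the $\kappa$ Largest Eigenvalues

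Let $\kappa_1,\kappa_2$ be integers with $1\le\kappa_1<m$ and $1\le\kappa_2<n$, and put
$$Q_1=\Big\{x:\ 0\le x_i\le1,\ \sum_ix_i=\kappa_1\Big\},\qquad Q_2=\{Y:\ 0\preceq Y\preceq I,\ \operatorname{tr}Y=\kappa_2\}.$$
By Fan's maximum principle [4], problem (1.1) becomes
$$\min_{x\in Q_1}\ \lambda_1(A(x))+\dots+\lambda_{\kappa_2}(A(x)), \tag{5.1}$$
with the eigenvalues in nonincreasing order. For diagonal $A_i$ and $A_0=0$, this is the minmax problem of [23, Section 2.3].

**Theorem 5.1.** *The following statements hold for deterministic methods that make $N$ calls on (5.1).*

*(a) If $\|A_i\|_\infty\le L$ for $1\le i\le m$, some method attains an error of at most*
$$C\kappa_1\kappa_2L\,\big(2+\ln(mnN)\big)^6N^{-3/2}.$$

*(b) Let $k=N+1$, $m\ge2\kappa_1k(k+1)$ and $n\ge\kappa_2(k^2+1)$. Every method has an error of at least $\frac14\kappa_1\kappa_2Lk^{-3/2}$ on some instance satisfying the hypothesis of (a).*

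*(c) Suppose that a number $\Theta$ is given with $\langle\mathcal A(x-x'),Y-Y'\rangle\le\Theta$ for all $x,x'\in Q_1$ and $Y,Y'\in Q_2$. Then some method attains an error of at most*
$$C\,\Theta\ln(m+1)\ln(n+1)/N.$$

*Proof.* (a) Apply Theorem 3.5 with $q=1$ to the sets $Q_1/\kappa_1$ and $Q_2/\kappa_2$.

(b) Take the pencil of Theorem 4.1 with $p=q=1$, in the smallest dimensions allowed there. Form a new pencil with constant term $\kappa_1A_0\otimes I_{\kappa_2}$. Its coefficients are the matrices $\pm A_i\otimes I_{\kappa_2}$, each repeated $\kappa_1$ times. Pad with zeros to reach the sizes $m$ and $n$.

On $Q_1$ the new pencil takes exactly the values $\kappa_1A(x)\otimes I_{\kappa_2}$ with $\|x\|_1\le1$. Since $A(x)$ is an arrow matrix, the objective in (5.1) equals $\kappa_1\kappa_2\|A(x)\|_\infty$. A call to the new pencil can be answered by one call to the old one. Theorem 4.1 now gives the bound.

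(c) For $Q_2$, use the norm
$$\|E\|=\max\Big\{\|E\|_\infty,\ \frac{\|E\|_1}{2\min(\kappa_2,n-\kappa_2)}\Big\}.$$
Every element of $Q_2-Q_2$ has trace zero and norm at most one.

Conversely, let $E$ have trace zero and norm at most one. Then
$$0\le\kappa_2-\tfrac12\|E\|_1\le n-\|E\|_1.$$
So there is a matrix $S$ with $0\preceq S\preceq I-|E|$ and $\operatorname{tr}S=\kappa_2-\frac12\|E\|_1$. If $E_+$ and $E_-$ are the positive and negative parts of $E$, then $E_++S$ and $E_-+S$ lie in $Q_2$. Their difference is $E$.

The same argument applies to $Q_1$ with the corresponding norm. Hence (2.3) holds with $L=\Theta$. Applying Lemma 2.2 to $\xi_t-\xi_0$, for each of the two terms in the norm, gives
$$\beta(Q_1)\le C\ln(m+1),\qquad\beta(Q_2)\le C\ln(n+1).$$
Theorem 2.5 completes the proof. □

*Remark.* Part (c) depends on $\kappa_1$ and $\kappa_2$ only through the variation of the payoff. We do not know whether its bound can be attained in polynomial time. The logarithmic factors have not been optimized, and our lower bounds concern deterministic methods only.

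## Abstract

We study deterministic methods for bilinear minmax problems, counting the number $N$ of evaluations of a linear map and its adjoint. Up to logarithms of the dimensions, the rate $1/N$ holds on convex subsets of any two unitarily invariant unit balls. For a symmetric pencil over an $\ell_p$ ball, played against a Schatten $q$ ball, the optimal rate is $N^{-1-1/\max(q,2)}$ when $p=1$ and $N^{-1}$ when $p>1$. Optimality holds up to logarithmic factors, in dimensions polynomially large in $N$. In the same sense, $N^{-3/2}$ is the optimal rate for minimizing the sum of the $\kappa$ largest eigenvalues over a simplex, for coefficients of bounded operator norm.

**Keywords:** minmax problem, sum of eigenvalues, oracle complexity, unitarily invariant norm, martingale inequality
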